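# Discounted Residual Regression Can Track Without Learning the Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun et al. correct a robot's model online by ridge regression, and attribute good tracking to the local accuracy of the fit. We ask whether accuracy is needed. We consider second-order outputs with as many inputs, exact measurements, bounded accelerations and enough authority at the input limits. We replace the sliding window by geometric forgetting and specify a saturation rule. If the PD damping ratio is at least $1/\sqrt2$, every small enough initial error then settles to $O(\sqrt{h\log(1/h)})$, where $h$ is the sampling period and the memory is fixed in seconds. No affine structure, slow drift or excitation is assumed. For a point mass with a changing payload, the input converges in mean square to the correct force as $h\to0$, while the learned vertical inverse mass and the learned gravity converge to zero. Worst-case steady trajectories show that the rate is sharp up to the logarithm, that $1/\sqrt2$ is the exact threshold over all dimensions and memories, and that the original sliding window has no such guarantee.**

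***Index Terms*—Model Learning for Control, Adaptive Control, Online Regression**

## I. INTRODUCTION

A robot can repair its model while it walks. In the method of Sun et al. [1], it regresses recent prediction errors on recent inputs, adds the fit to its nominal model, and chooses the input that the corrected model recommends. Their simulated 12 kg quadruped keeps walking while its payload grows to 50 kg.

The explanation in [1] is that slowly changing dynamics can be fitted accurately on a short window. The payload experiment gives reason to doubt this. When tracking is good, the applied force grows and the acceleration stays near zero. Regressing acceleration on force should then give a slope near zero, whatever the true mass is. *Does the learned model have to resemble the plant at all?*

With geometric forgetting, it does not. Online regression predicts almost as well as any fixed model, including the false model that always predicts zero acceleration. Away from the input limits, the controller makes the prediction equal to the acceleration demanded by PD feedback. For a well damped PD law, predicting the demand costs more than predicting zero, and the excess measures the tracking error. Small regret therefore forces small tracking error, whatever plant produced the data.

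Theorem 1 turns this into a bound at every timestep, with input limits handled by a fixed-point rule. Theorem 2 shows that on strongly monotone plants the loop finds the right input while its model collapses. Theorem 3 gives the limits of the guarantee. In particular, it fails for the hard window used in [1].

### A. Related Work

*1) Certainty equivalence:* The prediction bound of [1] is proportional to $k^{3/2}\delta/\sigma_{\min}$. Here $k$ is the window size, $\delta$ is the drift per step, and $\sigma_{\min}\le\sqrt k$ is the least singular value of the data matrix. The bound is thus at least the drift across one window, and faster sampling does not remove it.

Self-tuning regulators go back to [2], which already noted that a converged regulator can perform well with a wrong model. Liu [3] recently proved stability and consistency with unknown input gain, for constant linear plants and martingale noise. For time-varying linear plants without excitation, Bartos et al. [4] assume a small known parameter set, and bound the state by the disturbance energy and the parameter variation. Bounded disturbances can destabilize adaptive loops ([5], [6]). Our class of outputs is narrower than that of [4]. Within it, we need no true parameter, and our bound has no term for model fit or parameter variation.

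*2) Online learning:* Lemma 1 adapts the standard potential argument for online least squares ([7], and [8] with discounting). Fixed-point choices that force a guarantee against arbitrary outcomes come from defensive forecasting and calibration ([9], [10], [11]; see [12]). Foster and Kakade [10], who obtain calibration from the regret of regression, are closest to our argument. Our saturation rule is the analogue of the outgoing fixed points of [11]. Hard windows are known to spoil regret bounds in other settings [13].

*3) Robust control:* Lemma 2 is a sampled form of Kalman's inverse optimality identity [14]. Sliding-mode and funnel controllers ([15], [16]) are designed to track without a model. We show that a certainty-equivalent regression loop has this property too, and we determine when.

*4) Closed-loop identification:* Feedback is known to bias regression [17]; economists call the vanishing slope Friedman's thermostat. In our setting the biased estimate is also the model being inverted, so good tracking and the collapse must be proved together.

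### B. Conventions

We write $[a;b]$ and $[A,B]$ for vertical and horizontal concatenation. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Subscript $t$ refers to time $th$. The memory is $k$ steps, or $T=kh$ seconds. Put
$$\gamma=1/T,\qquad \rho=1-1/k=1-\gamma h,\qquad \langle f\rangle_t=\frac1k\sum_{s<t}\rho^{t-1-s}f_s .$$
In every limit $h\to0$, the memory $T$ stays fixed.

## II. METHOD

### A. Outputs and Online Learning

The output $y$ and the input $u$ lie in $\mathbb R^m$. The tracking error $\eta=[y;\dot y]$ is measured exactly. The label, covariate and PD demand are
$$a_t=\frac{\dot y_{t+1}-\dot y_t}{h},\qquad \phi_t=[u_t;1],\qquad v_t=-K_py_t-K_d\dot y_t,$$
with scalar gains $K_p,K_d>0$.

Let $\bar\Theta=[\bar\alpha,\bar\beta]$ be a constant nominal model, as for the quadruped of [1], and let $\lambda>0$. The corrected model $\Theta_t$, nominal plus residual, minimizes
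$$J_t(\Theta)=\sum_{s<t}\rho^{t-1-s}\|a_s-\Theta\phi_s\|^2+\lambda\|\Theta-\bar\Theta\|_F^2. \tag{1}$$
Equivalently,
$$\Theta_tV_t=\lambda\bar\Theta+k\langle a\phi^\top\rangle_t,\qquad V_t=\lambda I+k\langle\phi\phi^\top\rangle_t. \tag{2}$$
Unless stated otherwise, a run starts at $t=0$ with no data. The *hard window* of [1] instead gives weight one to the last $k$ samples and zero to the rest.

A state-dependent nominal model can be handled by treating the nominal acceleration as the input. This changes the covariate from the one used for the biped in [1].

### B. Control Under Input Limits

Inputs are restricted to nonempty compact convex sets $\mathcal U_t$, on which $\|u\|\le B$. Define the shortfall $\nu_t=v_t-\Theta_t\phi_t$. The controller applies any $u_t\in\mathcal U_t$ such that
$$\nu_t^\top(u-u_t)\le0\qquad\text{for all }u\in\mathcal U_t. \tag{3}$$
Exact inversion of the learned model gives $\nu_t=0$, so it qualifies whenever it is feasible. Otherwise (3) selects a boundary input whose shortfall points outward.

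A solution always exists, even when the learned gain is singular. Indeed, Brouwer's theorem gives a fixed point of $u\mapsto\operatorname{Proj}_{\mathcal U_t}(u+v_t-\Theta_t[u;1])$.

### C. Theoretical Analysis

*Assumption 1:* There are $R,Y>0$ such that, whenever $\|\eta_t\|\le R$:

(i) $\|v_t\|\le Y$, and $\dot y$ is Lipschitz with $\|\ddot y\|\le Y$ during step $t$;

(ii) $\nu_t^\top(a_t-v_t)\ge0$.

Part (ii) is automatic at unsaturated steps. At a limit, it asks that the plant deliver at least the demand in the outward direction. For example, let $\mathcal U_t$ be the ball of radius $B$ and let $a_t=\alpha_tu_t+\beta_t$. Then (ii) holds if $u^\top\alpha_tu\ge\mu\|u\|^2$ for all $u$ and $\mu B\ge\|\beta_t\|+\|v_t\|$. Both $\alpha_t$ and $\beta_t$ may jump at every step.

*Assumption 2:* With $\kappa=K_d^2-2K_p$ and
$$d_2=\gamma^2+\kappa,\qquad d_1=K_p^2+\gamma^2\kappa,\qquad d_0=\gamma^2K_p^2,$$
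we have $d_2>0$ and $d_1>-2\sqrt{d_0d_2}$.

This assumption concerns only the controller. It holds for every $T$ when $\kappa\ge0$, that is, when the damping ratio $K_d/(2\sqrt{K_p})$ is at least $1/\sqrt2$. Since $\kappa>-2K_p$, it also holds for any gains once $T$ is small enough.

*Theorem 1:* Under Assumption 2 there are $c,C,h_0>0$, depending only on $K_p,K_d,T$, with the following property. Put
$$P=\lambda(\|\bar\Theta\|_F+Y)^2,\qquad \Lambda=\log\Big(1+\frac{k(B^2+1)}{\lambda}\Big),$$
$$\varepsilon^2=Ch\big[(m+1)(1+\Lambda)Y^2+P\big].$$
If Assumption 1 holds, $h\le h_0$ and $C\|\eta_0\|^2+\varepsilon^2\le R^2$, then for every $t\ge0$,
$$\|\eta_t\|^2+\frac1k\operatorname{tr}(\Theta_tV_t\Theta_t^\top)\le Ce^{-cht}\|\eta_0\|^2+\varepsilon^2. \tag{4}$$

Thus $\varepsilon=O(\sqrt{h\log(1/h)})$, even though the plant may change completely many times within one memory length. The second term of (4) says that the current model predicts almost no acceleration on the remembered inputs.

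The proof uses two lemmas, proved in the appendix. Both involve the running mean $w_t=\langle a\rangle_t$, which satisfies $w_{t+1}=w_t+\gamma h(a_t-w_t)$. Comparing with this mean, rather than with zero, lets us include the case $\kappa\le0$.

*Lemma 1:* Define
$$E_t=k\langle\|a\|^2\rangle_t-k\|w_t\|^2+P-J_t(\Theta_t),$$
$$\ell_t=\phi_t^\top(\rho V_t+\phi_t\phi_t^\top)^{-1}\phi_t\in[0,1).$$
If $\|a_s\|\le Y$ for all $s<t$, then $E_t\ge0$. Moreover,
$$\operatorname{tr}(\Theta_tV_t\Theta_t^\top)\le E_t+k\|w_t\|^2, \tag{5}$$
$$E_{t+1}\le\rho E_t+\|a_t-w_t\|^2-(1-\ell_t)\|a_t-\Theta_t\phi_t\|^2+P/k. \tag{6}$$

*Lemma 2:* Under Assumption 2 there are $c\in(0,\gamma]$ and $C_1,h_0>0$, depending only on $K_p,K_d,T$, and a quadratic form $W$ with $\|x\|^2/C_1\le W(x)\le C_1\|x\|^2$, such that the following holds. If $h\le h_0$ and $\|\ddot y\|\le Y$ during step $t$, then $x_t=[\eta_t;w_t]$ satisfies
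$$W(x_{t+1})\le(1-ch)W(x_t)+h\|a_t-v_t\|^2-h\|a_t-w_t\|^2+C_1h^2Y^2. \tag{7}$$

*Proof of Theorem 1:* Take $h_0\le T/2$, and set $\Phi_t=W(x_t)+hE_t$ and $q=1-ch$. We use induction on $t$. Suppose (4) holds at all earlier steps, so that $\|\eta_s\|\le R$ for $s<t$. By Assumption 1(ii),
$$\|a_s-\Theta_s\phi_s\|^2=\|(a_s-v_s)+\nu_s\|^2\ge\|a_s-v_s\|^2 .$$
Add $h$ times (6) to (7). Using $E_s\ge0$, $\rho\le q$ and $\|a_s-v_s\|\le2Y$, we get
$$\Phi_{s+1}\le q\Phi_s+4hY^2\ell_s+h^2(C_1Y^2+\gamma P). \tag{8}$$

Let $G_s=\log\det(V_s/\lambda)$, so that $0\le G_s\le(m+1)\Lambda$. Since $V_{s+1}\succeq\rho V_s+\phi_s\phi_s^\top$ and $\log(1/\rho)\le2\gamma h$,
$$\ell_s\le-\log(1-\ell_s)=\log\frac{\det(\rho V_s+\phi_s\phi_s^\top)}{\det(\rho V_s)}\le G_{s+1}-G_s+2(m+1)\gamma h .$$
Summation by parts and $G_s\ge0$ give $\sum_{s<t}q^{t-1-s}(G_{s+1}-G_s)\le G_t$. Also $E_0=P$. Iterating (8) yields
$$\Phi_t\le q^t\big(C_1\|\eta_0\|^2+hP\big)+4hY^2(m+1)\Big(\Lambda+\frac{2\gamma}c\Big)+\frac hc(C_1Y^2+\gamma P).$$
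By (5), the left side of (4) is at most $\|x_t\|^2+\gamma hE_t\le\max(C_1,\gamma)\Phi_t$. This proves (4) at step $t$, with $C$ depending only on $c,C_1,\gamma$. ∎

## III. APPLICATIONS

A small tracking error could be produced by an input that chatters between its limits. We now rule this out in mean square for monotone plants, and identify what the model learns.

### A. Strongly Monotone Plants

Let $u_t^*$ be an input that would produce zero acceleration. It is unknown to the controller and may depend on the state.

*Theorem 2:* In the setting of Theorem 1, let $\eta_0=0$ and $\lambda m\le kB^2$. Suppose there are $\mu>0$, $\Delta\ge0$ and vectors with $\|u_t^*\|\le B$ such that, for all $t$,
$$a_t^\top(u_t-u_t^*)\ge\mu\|u_t-u_t^*\|^2,\qquad \sum_{s=1}^{t-1}\rho^{t-1-s}\|u_s^*-u_{s-1}^*\|\le\Delta .$$
Then for all $t$,
$$\langle\|u-u^*\|^2\rangle_t\le\varepsilon_1^2:=\frac{3B+\gamma(2B+\Delta)}{\mu}\,\varepsilon, \tag{9}$$
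$$\Big(\frac1k\sum_{s<t}\rho^{t-1-s}\big\|\Theta_t[u_s^*;1]\big\|^2\Big)^{1/2}\le\varepsilon+\varepsilon_1\varepsilon\sqrt{k/\lambda}. \tag{10}$$

With the other constants fixed, both bounds vanish as $h\to0$, because $\varepsilon^2k=O(\log(1/h))$. By (9), the input is right. By (10), the current model claims that *every* recent ideal input gives zero acceleration, although only the current one does.

*Proof:* Let $\Pi=[I,0]$. By (2), $\langle a^\top u\rangle_t=k^{-1}\operatorname{tr}\big((\Theta_tV_t-\lambda\bar\Theta)\Pi^\top\big)$. Apply Cauchy–Schwarz to each term, and use (4) at times $t$ and $0$:
$$\langle a^\top u\rangle_t\le\varepsilon\sqrt{B^2+\lambda m/k}+\varepsilon\sqrt{\lambda m/k}\le3B\varepsilon .$$
With $z_s=\rho^{t-1-s}u_s^*$, we have $\langle a^\top u^*\rangle_t=\gamma\sum_{s<t}(\dot y_{s+1}-\dot y_s)^\top z_s$. Sum by parts, using $\dot y_0=0$ and $\|\dot y_s\|\le\varepsilon$:
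$$|\langle a^\top u^*\rangle_t|\le\gamma\varepsilon\Big(\|z_{t-1}\|+\sum_{s=1}^{t-1}\|z_s-z_{s-1}\|\Big)\le\gamma\varepsilon(2B+\Delta).$$
These two estimates and monotonicity give (9).

By (4), the left side of (10) with $u_s$ in place of $u_s^*$ is at most $\varepsilon$. Since $V_t\succeq\lambda I$, (4) also gives $\|\Theta_t\|\le\varepsilon\sqrt{k/\lambda}$. The triangle inequality and (9) now give (10). ∎

### B. A Quadruped With a Changing Payload

The translational part of the quadruped model in [1] is the point mass
$$\ddot y=u/M(\tau)-g .$$
Here $\tau$ is time, $g\ne0$ is the gravity vector, and $u\in\mathbb R^3$ is the total contact force, held constant during each step. Write the corrected model as $\Theta_t=[\hat D_t,-\hat g_t]$.

*Corollary 1:* Let $M:[0,\tau_0]\to[M_1,M_2]\subset(0,\infty)$ be continuous, nonconstant and of bounded variation. Let each $\mathcal U_t$ contain the ball of a fixed radius $r>0$ around $M'g$, for every $M'\in[M_1,M_2]$. Suppose Assumption 2 holds and $\eta_0=0$. As $h\to0$, the tracking error tends to zero uniformly on $[0,\tau_0]$, and the force satisfies (9) with $u^*$ the weight. Yet at $t=\lfloor\tau_0/h\rfloor$,
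$$\hat D_tg\to0,\qquad \hat g_t\to0 .$$

In the limit, the model says that the robot is infinitely heavy in the vertical direction and that there is no gravity. This holds for every such mass profile, however slowly it changes.

*Proof:* Let $1/M_s$ be the average of $1/M$ over step $s$, and let $u_s^*=M_sg$. Then $a_s=(u_s-u_s^*)/M_s$.

If $\nu_s\ne0$, testing (3) with $u=u_s^*+r\nu_s/\|\nu_s\|$ gives $\nu_s^\top a_s\ge r\|\nu_s\|/M_2$. So Assumption 1 holds with $Y=B/M_1+\|g\|$ and any $R$ small enough to force $\|v_s\|\le\min(Y,r/M_2)$. Each $M_s$ is a value of $M$ in step $s$. Hence Theorem 2 applies with $\mu=1/M_2$ and $\Delta=\|g\|\operatorname{Var}(M)$, where Var denotes total variation.

Finally, $\Theta_t[u_s^*;1]=[\hat D_tg,-\hat g_t]\,[M_s;1]$. The weighted Gram matrix of the vectors $[M_s;1]$ converges to
$$\gamma\int_0^{\tau_0}e^{-\gamma(\tau_0-\tau)}[M(\tau);1][M(\tau);1]^\top d\tau .$$
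This is positive definite because $M$ is nonconstant, so (10) gives the claim. ∎

## IV. RESULTS ON SHARPNESS

A *steady run* is a closed-loop trajectory defined for all $t\in\mathbb Z$, with $\eta$ bounded, $\nu_t=0$, $\|v_t\|\le Y$ and $\|\ddot y\|\le Y$. On such a run $\Phi_t$ is bounded, so we may iterate (8) from $-\infty$. With geometric weights, Assumption 2 and $h\le h_0$, every steady run therefore obeys
$$\sup_t\|\eta_t\|\le\varepsilon. \tag{11}$$

*Theorem 3:* Fix $K_p,K_d,\lambda,B,Y>0$. Let $\bar\Theta=[I,0]$, let $\mathcal U_t$ be the ball of radius $B$, and let $h=T/k$ with $k$ an integer. In each case below, for all small enough $h$, there is a steady run of a plant $\ddot y=u_t+\beta_t$, with $\beta_t$ a finite sum of sinusoids, that has the stated error.

(a) *Rate.* Take geometric weights under Assumption 2, and any odd $m\ge3$. Then $\sup_t\|\eta_t\|^2\ge c'mY^2h$, where $c'>0$ depends only on $K_p,K_d,T$.

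(b) *Damping.* Take geometric weights and $K_d^2<2K_p$. For a suitable $m$ and every large enough $T$, $\sup_t\|\eta_t\|\ge c'$, where $c'>0$ is independent of $h$.

(c) *Hard window.* Take the hard window, $m=3$ and any $T$. Then $\sup_t\|\eta_t\|\ge c'$, where $c'>0$ is independent of $h$. The learned gain is invertible at every step.

By (11) and (b), the worst steady error under geometric forgetting vanishes with $h$ for all $m$ and $T$ **if and only if** $K_d^2\ge2K_p$. Part (c) does not contradict the theorem of [1], since its data are not exciting.

### A. Rotating Inputs

Let $m=2n+1$. Choose distinct $\theta_1,\dots,\theta_n\in(0,\pi)$ and $r>0$ with $nr^2<B^2$, and prescribe
$$u_t=r[\cos\theta_1t;\ \sin\theta_1t;\ \dots;\ \cos\theta_nt;\ \sin\theta_nt;\ 0].$$
We seek labels for which the controller chooses these inputs. Let $p_l$ be the weight of the sample $l$ steps in the past, for either window, and form $V_t$ with these weights. Define
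$$H(z)=\sum_{l\ge1}p_l\,(\phi_{-l}^\top V_0^{-1}\phi_0)\,z^{-l},\qquad L(z)=\frac{K_dh}{z-1}+\frac{K_ph^2(z+1)}{2(z-1)^2}.$$
For fixed $\omega>0$, we have $L(e^{i\omega h})\to L_0(\omega):=-iK_d/\omega-K_p/\omega^2$. The next two lemmas are proved in the appendix.

*Lemma 3:* Let $h\to0$, with $\theta\in(0,\pi)$ and with $\theta/h$ and all $\theta_j/h$ bounded away from zero. Suppose that $(H+L)(e^{i\theta})=0$, that the values $(H+L)(e^{i\theta_j})$ stay away from zero, and that $V_0^{-1}\phi_0\to0$. Then for small $h$ there is a steady run of the form in Theorem 3 with
$$\sup_t\|\eta_t\|\ge\frac{Yh}{3\theta\,(1+|L(e^{i\theta})|)} .$$

*Lemma 4:* Take geometric weights and fixed $r$. Suppose $\langle\phi\phi^\top\rangle_0$, with its zero row and column removed, stays uniformly positive definite as $h\to0$. Let $Z=\{1,e^{\pm i\theta_1},\dots,e^{\pm i\theta_n}\}$. Then $V_0^{-1}\phi_0=O(h)$, and for $|z|=1$,
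$$1-H(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{z-\rho\zeta}+O\Big(\frac{h^2}{\min_{\zeta\in Z}|z-\rho\zeta|}\Big). \tag{12}$$
In particular, $H(e^{i\theta_j})=1+O(h)$.

We also use the persistence of zeros, a consequence of Brouwer degree. If a smooth planar map has a zero with invertible Jacobian, then every continuous map uniformly close enough to it has a zero nearby. All limits below are locally uniform in the two real parameters being varied.

### B. Proof of Theorem 3(a)

Put $\theta=\xi\sqrt h$ and $\theta_1=b\theta$, with parameters $\xi>0$ and $b>1$. Keep $r$ and $\theta_2,\dots,\theta_n$ fixed. The weighted averages of all oscillating terms in $\phi\phi^\top$ are $O(\sqrt h)$, so Lemma 4 applies. Also $L(e^{i\theta_j})\to0$.

Let $z=e^{i\theta}$. If $z/\zeta=e^{i\psi}$, the corresponding factor in (12) is
$$\Big(1-\frac{\gamma h}2-\frac{i\gamma h}2\cot\frac\psi2\Big)^{-1}.$$
For three of the $m$ factors, $\psi=x\sqrt h$ with $x\in\{\xi,(1-b)\xi,(1+b)\xi\}$. Their logarithms are
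$$\frac{i\gamma\sqrt h}{x}+\frac{\gamma h}2-\frac{\gamma^2h}{2x^2}+O(h^{3/2}).$$
Each remaining logarithm has real part $\gamma h/2+O(h^2)$ and imaginary part $O(h)$. The error in (12) is $O(h^{3/2})$. On the other hand,
$$\log(1+L(z))=-\frac{iK_d\sqrt h}{\xi}-\frac{K_dh}2+\frac{\kappa h}{2\xi^2}+O(h^{3/2}).$$
Thus $F=\log(1-H(z))-\log(1+L(z))$ satisfies
$$\frac{\operatorname{Im}F}{\sqrt h}\to\frac1\xi\Big(\gamma+K_d-\frac{2\gamma}{b^2-1}\Big),\qquad \frac{2\operatorname{Re}F}{h}\to m\gamma+K_d-\frac{\Gamma(b)}{\xi^2},$$
where $\Gamma(b)=d_2+\gamma^2(b-1)^{-2}+\gamma^2(b+1)^{-2}>0$.

Both limits vanish at
$$b^2=1+\frac{2\gamma}{\gamma+K_d},\qquad \xi^2=\frac{\Gamma(b)}{m\gamma+K_d}.$$
The Jacobian there is triangular and invertible. For small $h$ we obtain a nearby zero of $F$, hence of $H+L$. Lemma 3 gives $\sup_t\|\eta_t\|\ge(1-o(1))Y\sqrt h/(3\xi)$, which proves (a). ∎

### C. Proof of Theorem 3(b)

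We have $|1+L_0(\omega)|^2=1+\kappa/\omega^2+K_p^2/\omega^4$. Since $\kappa<0$, we can fix $\omega$ so that $S=1+L_0(\omega)$ satisfies $0<|S|<1$.

We first find at least two distinct nonzero angles $\psi_j\in(-\pi/2,\pi/2)$ with
$$\prod_j e^{i\psi_j}\cos\psi_j=S. \tag{13}$$
Let $\psi=\arg S\in(-\pi,0)$, and take $n\ge3$ with $\cos^n(\psi/n)>|S|$. Set $\psi_j=\psi/n+xb_j$, where the $b_j$ are distinct and sum to zero. Increase $x$ from zero until an angle first reaches $\pm\pi/2$. The product of cosines moves continuously from above $|S|$ to zero, so (13) holds at some intermediate $x>0$. If one angle is zero there, discard it and decrease $n$.

The derivative of the product in $\psi_j$ is $S(i-\tan\psi_j)$. So the Jacobian in $(\psi_1,\psi_2)$ is invertible.

Now fix $r$, and put $\Omega_j=\omega-\gamma\cot\psi_j$, $\theta_j=\Omega_jh$ and $\theta=\omega h$. For small $\gamma$, the $\Omega_j$ are positive and distinct. Lemma 4 applies, since the Gram matrix converges to that of linearly independent trigonometric functions. Therefore
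$$1-H(e^{i\theta})\to\prod_{\Omega\in\{0,\pm\Omega_1,\dots,\pm\Omega_n\}}\frac{i(\omega-\Omega)}{i(\omega-\Omega)+\gamma}\qquad(h\to0).$$
The factor for $+\Omega_j$ equals $e^{i\psi_j}\cos\psi_j$. All other factors tend to one as $\gamma\to0$.

For every small $\gamma$, and then every small $h$, we can thus adjust $(\psi_1,\psi_2)$ so that $(H+L)(e^{i\theta})=0$. The values $(H+L)(e^{i\theta_j})$ are close to $1+L_0(\Omega_j)\ne0$. Lemma 3 finishes the proof. ∎

### D. Proof of Theorem 3(c)

Take $n=1$, $\Omega=2\pi j/T$ and $\theta_1=\Omega h$, where the integer $j$ is chosen below. For $k>2j$, the matrix $V_0$ is diagonal. Given $b\in(0,1)$, choose $r$ by $b=kr^2/(2\lambda+kr^2)$. Then $r=O(\sqrt h)$, $V_0^{-1}\phi_0\to0$, and
$$\phi_{-l}^\top V_0^{-1}\phi_0=\frac{2b}k\cos\theta_1l+\frac1{\lambda+k}.$$
Hence $H(e^{i\theta_1})=b$. Since $\operatorname{Im}L_0(\Omega)\ne0$, the value $(H+L)(e^{i\theta_1})$ stays away from zero.

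Put $\theta=\omega h$, where $\omega T=2\pi j-2\chi$ and $\chi\in(0,\pi/2)$. Then
$$H(e^{i\theta})\to\gamma\int_0^T(1+2b\cos\Omega\tau)e^{-i\omega\tau}d\tau=\frac{2\gamma N\sin\chi}{\omega}e^{i\chi},\qquad N=\frac{2b\omega^2}{\Omega^2-\omega^2}-1 .$$
This limit equals $-L_0(\omega)$ when
$$\chi=\arctan(K_d\omega/K_p),\qquad N=\frac{K_d}{2\gamma\sin^2\chi}.$$

The function $\chi-\arctan(K_d\omega/K_p)$ changes sign on $(0,\pi/2)$ and has positive derivative in $\chi$. So there is a solution, with invertible Jacobian in $(\chi,N)$. As $j\to\infty$, this solution has $\chi\to\pi/2$, and
$$0<b=\frac{(N+1)(\Omega^2-\omega^2)}{2\omega^2}\to0 .$$
Fix $j$ large enough that $b<1$. The zero persists for small $h$, and Lemma 3 gives the error bound.

To check invertibility, identify the first two coordinates with $\mathbb C$ and write $L_1=L(e^{i\theta_1})$. By (14) in the appendix, the label in these coordinates is $-(1-b)/(b+L_1)$ times the input. By (2), the leading $2\times2$ block of the learned gain is then multiplication by $(1-b)L_1/(b+L_1)\ne0$. The third column of the gain is $[0;0;1]$, so the gain is invertible. ∎

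## V. DISCUSSION

Under geometric forgetting, good tracking is no evidence that the learned model is right. In Corollary 1, tracking becomes perfect while the vertical model becomes zero. Such a model should not be reused for planning or payload estimation without separate validation. The shape of the window also matters: with the same nominal memory, geometric weights give a vanishing worst-case steady error and a hard window does not.

The positive results concern the variant (1)–(3), and do not cover impacts or measurement noise. Internal dynamics enter only through Assumption 1. The runs in Theorem 3 are exact trajectories, but we do not claim that they attract nearby ones or arise from an empty dataset. We leave open whether the logarithm in (4) is needed, and how much of the collapse occurs in the experiments of [1].

## APPENDIX

### A. Proofs

*1) Proof of Lemma 1:* Completing the square gives
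$$J_t(\Theta)=J_t(\Theta_t)+\operatorname{tr}\big((\Theta-\Theta_t)V_t(\Theta-\Theta_t)^\top\big).$$
Taking $\Theta=0$ and using $\lambda\|\bar\Theta\|_F^2\le P$ gives (5).

The weights sum to at most $k$. If the labels are bounded by $Y$, then $\|w_t\|\le Y$, and
$$J_t(\Theta_t)\le J_t([0,w_t])\le k\langle\|a\|^2\rangle_t-k\|w_t\|^2+P .$$
Thus $E_t\ge0$.

Next, $J_{t+1}(\Theta)\ge\rho J_t(\Theta)+\|a_t-\Theta\phi_t\|^2$. Minimizing the right side gives
$$J_{t+1}(\Theta_{t+1})\ge\rho J_t(\Theta_t)+(1-\ell_t)\|a_t-\Theta_t\phi_t\|^2 .$$
Since $w_{t+1}=\rho w_t+(1-\rho)a_t$, the quantity $X_t=k\langle\|a\|^2\rangle_t-k\|w_t\|^2$ satisfies
$$X_{t+1}=\rho X_t+\rho\|a_t-w_t\|^2 .$$
Substituting these two relations into $E_{t+1}=X_{t+1}+P-J_{t+1}(\Theta_{t+1})$ gives (6). ∎

*2) Proof of Lemma 2:* We construct $W$ for $m=1$ and sum over coordinates, so the constants do not depend on $m$. Consider the continuous system
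$$x=[y;\dot y;w],\qquad \dot x=f(x,a)=[\dot y;\ a;\ \gamma(a-w)].$$
Change coordinates to $f_2=w$, $f_1=\dot y-Tw$ and $f_0=y-Tf_1$. Then $\dot f_0=f_1$, $\dot f_1=f_2$ and $\dot f_2=f_3:=\gamma(a-w)$. Also
$$\gamma(a-v)=f_3+e_2f_2+e_1f_1+e_0f_0,$$
where $e_2=\gamma+K_d$, $e_1=\gamma K_d+K_p$ and $e_0=\gamma K_p$. These coefficients satisfy $e_2^2-2e_1=d_2$, $e_1^2-2e_0e_2=d_1$ and $e_0^2=d_0$.

By Assumption 2, there is $\sigma$ with $\sigma^2<d_0d_2$ and $d_1+2\sigma>0$. Define $W$ and $\mathcal N$ by
$$\gamma^2W=e_2f_2^2+2e_1f_1f_2+2e_0f_0f_2+(e_1e_2-e_0)f_1^2+2(e_0e_2-\sigma)f_0f_1+e_0e_1f_0^2,$$
$$\gamma^2\mathcal N=d_2f_2^2+2\sigma f_0f_2+d_0f_0^2+(d_1+2\sigma)f_1^2 .$$
The form $\mathcal N$ is positive definite. Differentiation gives, for all $x$ and $a$,
$$\nabla W(x)^\top f(x,a)=(a-v)^2-(a-w)^2-\mathcal N(x).$$
With $a=v$ the system is asymptotically stable. Integrating along it gives $W(x(0))\ge\int_0^\infty\mathcal N\,d\tau$, so $W$ is positive definite. Choose $c\le\gamma$ with $\mathcal N\ge2cW$.

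For the sampled system, $x_{t+1}=x_t+hf(x_t,a_t)+r_t$ with $\|r_t\|\le h^2Y/2$. The remainder $r_t$ occurs only in the position. Since $W$ is quadratic and $\|a_t\|\le Y$, for $h\le1$ we have
$$W(x_{t+1})\le W(x_t)+h\nabla W(x_t)^\top f(x_t,a_t)+C_1h^2\big(W(x_t)+Y^2\big)$$
once $C_1$ is large enough. Taking $h_0\le\min(1,c/C_1)$ gives (7). ∎

*3) Proof of Lemma 3:* There is an orthogonal matrix $Q$ with $\phi_t=Q^t\phi_0$, so $V_t=Q^tV_0Q^{-t}$. The normal equations give
$$\Theta_t\phi_t=\lambda\bar\Theta Q^tV_0^{-1}\phi_0+\sum_{l\ge1}p_l(\phi_{-l}^\top V_0^{-1}\phi_0)\,a_{t-l}. \tag{14}$$
The sum acts on each coordinate of the labels as a filter with transfer function $H$.

Let the acceleration be constant during each step. A label $a_t=z^t$ is then produced by
$$\dot y_t=\frac{hz^t}{z-1},\qquad y_t=\frac{h^2(z+1)z^t}{2(z-1)^2},$$
for which $v_t=-L(z)z^t$. For sinusoidal labels, $\nu_t=0$ therefore says that the filter $H+L$, applied to the labels, cancels the first term of (14).

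In the first $2n$ coordinates, that term is a sinusoid of frequency $\theta_j$ with vanishing amplitude. Dividing by $-(H+L)(e^{i\theta_j})$ gives labels of vanishing amplitude. The demands also vanish, since $L(e^{i\theta_j})$ is bounded.

In the last coordinate the term is zero, so we may take the label $A\cos\theta t$ with $A=Y/(2+2|L(e^{i\theta})|)$. For small $h$, both $\|a_t\|$ and $\|v_t\|$ are then at most $Y$. Setting $\beta_t=a_t-u_t$ defines the plant. The last velocity coordinate has root mean square
$$\frac{Ah}{\sqrt2\,|e^{i\theta}-1|}\ge\frac{Ah}{\sqrt2\,\theta},$$
which gives the bound. ∎

*4) Proof of Lemma 4:* Delete the identically zero coordinate of $\phi$, which does not affect $H$. For any vector $x$, we can write $\phi_{-l}^\top x=\sum_{\zeta\in Z}c_\zeta(x)\zeta^{l-1}$, with uniformly bounded linear functionals $c_\zeta$. Hence
$$H(z)=\sum_{\zeta\in Z}\frac{c_\zeta(V_0^{-1}\phi_0)}{z-\rho\zeta}.$$
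Let $H_0$ be the same function with $V_0$ replaced by $\Sigma=V_0-\lambda I$. By hypothesis $\|\Sigma^{-1}\|=O(h)$. Thus $\|V_0^{-1}\|=O(h)$ and $\|V_0^{-1}-\Sigma^{-1}\|=O(h^2)$, so $H-H_0$ is bounded by the error term in (12).

For $\zeta\in Z$, write $\zeta^t=b^\top\phi_t$ with a complex vector $b$. Then $H_0(\zeta)=b^\top\Sigma\Sigma^{-1}\phi_0=1$. So $(1-H_0(z))\prod_\zeta(z-\rho\zeta)$ is a monic polynomial of degree $|Z|$ that vanishes on $Z$. It must equal $\prod_\zeta(z-\zeta)$, which proves (12). The last claim follows from $|z-\rho\zeta|\ge\gamma h$. ∎
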